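# z-Approximations for Ordering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\alpha$ z-approximation misses the optimum by at most a fraction $\alpha$ of the range of solution values. Hassin and Khuller obtained $\alpha=\frac12$ for MAXIMUM ACYCLIC SUBGRAPH from the fact that reversing a best ordering gives a worst one. We extend this argument to all ordering problems and show that the extension is optimal. Such a problem is given by a finite set $\Gamma$ of constraint types, not all constant, each depending on the relative order of a fixed number of distinct variables. We define a number $\alpha(\Gamma)\in[\frac12,1]$ in terms of card shuffles, and give a deterministic $\alpha(\Gamma)$ z-approximation. Assuming the Unique Games Conjecture, every smaller factor is NP-hard. Assuming only $P\ne NP$, a factor below 1 is possible if and only if $\alpha(\Gamma)<1$, and a factor below $\frac12$ is never possible. For constraints on three variables $\alpha(\Gamma)$ is $\frac12$ or 1, and it is 1 for BETWEENNESS. For constraints on four variables its values are dense in $[\frac12,1]$.

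## 1 Introduction

The ratio between the cost of a solution and the optimal cost changes when a constant is added to the objective function, or when minimization is rewritten as maximization. Zemel [15] proposed measures that are unaffected by such changes. One of them asks for a polynomial time algorithm whose output $\pi$ satisfies
$$c(\pi)\le(1-\alpha)c_{\min}+\alpha c_{\max},$$
where $c_{\min}$ and $c_{\max}$ are the best and worst costs in the instance. Following Hassin and Khuller [9], we call this an $\alpha$ *z-approximation*, and say that it is *bounded* if $\alpha$ is a constant below 1. The number $1-\alpha$ is also known as the differential ratio [5]. The measure has been studied for the traveling salesman problem [9, 1] and for satisfiability problems [6], among others.

To analyze a z-approximation one must show that the instance has a sufficiently bad solution. In [9] this is done by turning a good solution into a bad one. The simplest case is MAXIMUM ACYCLIC SUBGRAPH, with the orderings of the vertices as its solutions. The reverse of a best ordering is a worst ordering, so an ordering of average value is a $\frac12$ z-approximation. Hassin and Khuller close by suggesting that problems be classified according to their z-approximability.

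In this paper we carry out this classification for *ordering problems*. Here the variables are to be arranged in a line, and the cost is a weighted sum of constraints from a fixed finite set $\Gamma$, each depending on the relative order of a few distinct variables. Examples are BETWEENNESS ("$v$ lies between $u$ and $w$"), CYCLIC ORDERING, and $k$-LINEAR ORDERING ("$v_1,\dots,v_k$ appear in this order").

Reversal is of no use for BETWEENNESS, since it preserves the cost. We replace it by a *shuffle*: deal the variables at random into piles, reverse some of the piles, and stack them. Suppose that a randomly chosen shuffle multiplies the deviation of every constraint from its mean by $-\beta$, in expectation. Then an ordering of average cost is a $\frac1{1+\beta}$ z-approximation. Let $\alpha(\Gamma)$ be the best factor that can be proved in this way. We show that no other analysis of the average ordering does better and that, under the Unique Games Conjecture [11], neither does any other algorithm. Without the conjecture we still obtain a dichotomy: unless $P=NP$, a bounded z-approximation exists exactly when $\alpha(\Gamma)<1$.

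The number $\alpha(\Gamma)$ can be computed to any precision, and it behaves in unexpected ways. For $k\ge3$, the constraint "$v_1$ is the $j$-th among $v_1,\dots,v_k$" has $\alpha(\Gamma)<1$ exactly when $k$ is even and $1<j<k$. The constraint that charges $-8,4,-2,1$ according to the place of $v_1$ among four variables has $\alpha(\Gamma)=\frac{16}{17}$.

It is useful to compare this with the ratio measure. Guruswami, Håstad, Manokaran, Raghavendra and Charikar [8] proved that, under the Unique Games Conjecture, a random ordering gives the best ratio for every ordering problem. NP-hardness results for particular problems appear in [2, 3]. That ratio can be read off a single constraint. The z-factor cannot, because the worst cost depends on how the constraints interact, and this is the question we have to settle. The position of the average between the best and worst values was studied for constraints over finite domains by Culus and Toulouse [4].

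We use several ideas from earlier work. Lemma 3.1 and the reduction in Section 4 follow [8]. Bhangale and Khot [3] showed how to run such a reduction without the conjecture, and did so for MAXIMUM ACYCLIC SUBGRAPH. For that problem the lower bound $\frac12$ is implicit in their paper. Lemma 3.2 is a finite form of a theorem of Jacka and Warren [10] (see also Gnedin and Olshanski [7]). Makarychev [13] recently optimized over closely related random transformations in order to find good orderings for satisfiable and nearly satisfiable instances. We use them to find bad orderings, and we claim no novelty for the shuffles or for their characterization.

## 2 Ordering problems and shuffles

We write orderings as words. Let $S_k$ be the set of orderings of $[k]=\{1,\dots,k\}$, viewed as maps from places to letters. Put $id=12\cdots k$ and $rev=k\cdots21$. Let $\pi$ be an ordering and $X=(v_1,\dots,v_k)$ a tuple of distinct variables. The *pattern* $\pi|X\in S_k$ is obtained by deleting the other variables from $\pi$ and replacing $v_i$ by $i$. We say that $\pi$ *sorts* $X$ if $\pi|X=id$.

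A *language* $\Gamma$ is a finite set of functions $f:S_k\to\mathbb Q$, not all constant. Constraints on fewer variables are given dummy arguments. An instance asks to minimize
$$c(\pi)=\sum_j w_jf_j(\pi|X_j),\qquad f_j\in\Gamma,$$
where the weights $w_j$ are non-negative rationals. Adding a constant does not affect the z-measure, so *we assume that every $f\in\Gamma$ has mean zero*. The average cost of an ordering is then zero.

Let $L$ be the real linear span of the functions $\tau\mapsto f(\sigma\circ\tau)$, for $f\in\Gamma$ and $\sigma\in S_k$. These functions are obtained by applying $f$ to a rearranged tuple. For a fixed $f$ they sum to zero, so the negative of each is the sum of the others. Hence every sum $\sum_X g_X(\pi|X)$ with rational $g_X\in L$ is the cost function of an instance. In particular $-c$ is an instance whenever $c$ is, and our results apply equally to maximization.

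A *shuffle* $\omega$ is a finite sequence of piles, with sizes $x_i\ge0$ summing to 1 and directions $s_i=\pm1$. To shuffle a word, put each letter independently into pile $i$ with probability $x_i$. List pile $i$ in the original order if $s_i=1$ (*forward*) and in the opposite order if $s_i=-1$ (*backward*). Then concatenate the piles.

Let $P_\omega$ be the distribution of the result of shuffling $id\in S_k$. If an ordering $\pi$ of any set is shuffled, the new pattern on $X$ is distributed as $(\pi|X)\circ\tau$ with $\tau\sim P_\omega$.

Let $K$ be the closed convex hull of the distributions $P_\omega$. It contains the uniform distribution, which is the limit of shuffles with many small piles. Define $\beta(\Gamma)$ as the largest $\beta$ for which some $P\in K$ satisfies
$$\sum_\tau P(\tau)f(\sigma\circ\tau)=-\beta f(\sigma)\qquad\text{for all }f\in\Gamma,\ \sigma\in S_k.\tag{1}$$
Equivalently, $\sum_\tau P(\tau)g(\tau)=-\beta g(id)$ for all $g\in L$. The uniform distribution gives $\beta=0$, and a $\sigma$ maximizing $|f|$ shows that $\beta\le1$. The largest value exists by compactness. Put
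$$\alpha(\Gamma)=\frac1{1+\beta(\Gamma)}.$$

**Theorem 2.1** *Let $\Gamma$ be a language.*

*(a) There is a deterministic $\alpha(\Gamma)$ z-approximation.*

*(b) Assume the Unique Games Conjecture. If there is an $\alpha$ z-approximation for a constant $\alpha<\alpha(\Gamma)$, then $P=NP$.*

*(c) If there is an $\alpha$ z-approximation for a constant $\alpha<\max\{\frac12,\,2\alpha(\Gamma)-1\}$, then $P=NP$.*

*In particular, unless $P=NP$, a bounded z-approximation exists if and only if $\beta(\Gamma)>0$.*

We prove (a) now, and (b) and (c) in Section 4.

**Algorithm:**

Build the ordering from left to right. At each step, append a variable that minimizes the expected cost when the remaining variables follow in uniformly random order.

**Proof of (a):** The expectations are computed one constraint at a time, in polynomial time. They start at zero and never increase, so the output $\pi$ has $c(\pi)\le0$.

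Let $\beta=\beta(\Gamma)$ and let $P$ satisfy (1). Shuffle an optimal ordering, using a mixture of shuffles whose distribution tends to $P$. The expected cost of the result tends to $-\beta c_{\min}$. Therefore
$$c_{\max}\ge-\beta c_{\min},\tag{2}$$
and $c(\pi)-c_{\min}\le-c_{\min}\le(c_{\max}-c_{\min})/(1+\beta)$. ∎

## 3 Tight instances

In this section we show that (2) cannot be improved. We construct instances in which no ordering is much worse than a shuffle of $id$. The distance between distributions is total variation distance.

**Lemma 3.1** *For all integers $N\ge2$, $t\ge1$ and every $\eta>0$, there are an integer $m$ and a rational distribution on tuples $b_1<\dots<b_N$ in $[m]$ with the following property. Let $p(1),\dots,p(m)$ be any distributions on $[t]$. Draw $b$, and then draw $Y_a\sim p(b_a)$ independently for $a\in[N]$. Then $(Y_1,\dots,Y_N)$ is within distance $\eta$ of a mixture of i.i.d. sequences.*

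**Proof:** Take $D\ge tN^2/\eta^2$, and identify $[m]$ with the words of length $D$ over $[N]$ in lexicographic order. Choose $j$ uniformly from $\{0,\dots,D-1\}$ and a uniform word $w$ of length $j$. Independently for each $a$, let $b_a$ be a uniform word with prefix $wa$.

For a prefix $w$, let $p_w\in\mathbb R^t$ be the average of $p$ over its completions. Along a uniform word these vectors form a martingale of Euclidean norm at most 1. Its increments are orthogonal, so for $w$ as above and uniform $a$ we have $E\|p_{wa}-p_w\|_2^2\le1/D$.

Given $w$, the $Y_a$ are independent with distributions $p_{wa}$. Their distance from an i.i.d. sample of $p_w$ is at most $\sum_a\|p_{wa}-p_w\|_1$. The expectation of this sum is at most $N\sqrt{t/D}\le\eta$. ∎

A random ordering of $[n]$ is *spreadable* if any two increasing tuples of the same length have identically distributed patterns.

**Lemma 3.2** *For every $k\ge2$ and $\eta>0$ there is an $n$ such that, in every spreadable random ordering of $[n]$, the pattern of an increasing $k$-tuple is within distance $2\eta$ of a member of $K$.*

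**Proof:** Choose positive integers $n_A,n_B$ with
$$\delta:=\frac{n_B}{n_A+1}+\frac1{n_B+1}\le\frac{\eta}{k^2}.$$
Put $t=n_A+n_B+1$, take $m$ from Lemma 3.1 for $(k,t,\eta)$, and let $n=n_A+m+n_B$. Let $A$ consist of the $n_A$ smallest numbers in $[n]$ and $B$ of the $n_B$ largest. We call the others *middle* numbers.

The members of $A\cup B$ cut the random ordering $\sigma$ into $t$ *gaps*. Call a gap forward if its right end is a member of $B$, and backward otherwise. Middle numbers $i<j$ *conflict* if they lie in the same gap and their order in $\sigma$ disagrees with its direction. We claim that this has probability at most $\delta$. Below, "between" refers to $\sigma$. Consider two events.

- $E_1$: for some $y\in B$, the number $i$ is between $j$ and $y$, but no member of $A$ is.
- $E_2$: no member of $A$ is between $i$ and $j$, but for every $y\in B$ some member of $A$ is between $i$ and $y$.

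Suppose that $i$ and $j$ conflict. If their gap is forward with right end $y$, they appear as $j,i,y$, and $E_1$ holds. If it is backward, then $i$ precedes $j$. Unless $E_2$ holds, some $y\in B$ is not separated from $i$ by $A$. This $y$ is not between $i$ and $j$. It does not follow $j$, since the gap would then be forward. So they appear as $y,i,j$, and $E_1$ holds again.

To bound $E_1$, fix $y$ and list $A\cup\{i\}$ as $z_1<\dots<z_{n_A+1}=i$. Consider the disjoint events "$z_r$ is between $j$ and $y$, and none of $z_1,\dots,z_{r-1}$ is". By spreadability, the probability of the $r$-th event is unchanged if $z_r$ is replaced by $i$. So each event is at least as likely as the last one, which therefore has probability at most $1/(n_A+1)$. Summing over $y$ gives $\Pr[E_1]\le n_B/(n_A+1)$.

To bound $E_2$, list $\{j\}\cup B$ as $j=z_0<\dots<z_{n_B}$. Consider the disjoint events "$z_r$ is not separated from $i$ by $A$, and all of $z_{r+1},\dots,z_{n_B}$ are". The first of them is $E_2$. Replacing $z_r$ by $j$ shows that each is at least as likely as $E_2$. Thus $\Pr[E_2]\le1/(n_B+1)$, and the claim follows.

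Now draw a $k$-tuple $X$ of middle numbers from the distribution of Lemma 3.1, independently of $\sigma$. By spreadability, $\sigma|X$ has the distribution in the statement. Let $\tau$ be the pattern obtained by arranging $X$ according to gaps, and inside each gap according to its direction. Then $\tau=\sigma|X$ unless two entries conflict, which has probability at most $\eta$.

Given $\sigma$, the directions are fixed. By Lemma 3.1, the sequence of gaps containing the entries of $X$ is within $\eta$ of a mixture of i.i.d. sequences. For an i.i.d. sequence, $\tau$ is the result of a shuffle whose piles are the gaps. Hence the distribution of $\tau$ is within $\eta$ of $K$. ∎

For $g:S_k\to\mathbb R$ put
$$Q_g(\omega)=\sum_\tau P_\omega(\tau)g(\tau),\qquad M(g)=\sup_\omega Q_g(\omega).$$
For $g\in L$ we have $M(g)\ge0$, since $K$ contains the uniform distribution.

**Lemma 3.3** *For every rational $g\in L$ and every $\epsilon>0$ there is an instance on some set $[N]$ with*
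$$c(id)=g(id),\qquad c_{\min}\le-M(-g),\qquad c_{\max}\le M(g)+\epsilon.$$

**Proof:** We take $c(\sigma)=E_X\,g(\sigma|X)$ for a rational distribution on the increasing $k$-tuples $X$ of $[N]$. For any such distribution, $c(id)=g(id)$. Shuffling $id$ by $\omega$ gives expected cost $Q_g(\omega)$, so $c_{\min}\le-M(-g)$.

Suppose that no $N$ and no distribution give the bound on $c_{\max}$. By the minimax theorem, for every $N\ge k$ there is then a random ordering $\sigma_N$ of $[N]$ with $E\,g(\sigma_N|X)>M(g)+\epsilon$ for all increasing $X$.

Fix $n\ge k$ and an integer $r$. Color each increasing tuple of length at most $n$ by the distribution of its pattern, with probabilities rounded to multiples of $1/r$. If $N$ is large, Ramsey's theorem gives $n$ numbers among which the color of a tuple depends only on its length. Restrict $\sigma_N$ to these numbers, and take a convergent subsequence as $r\to\infty$.

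The limit is a spreadable random ordering $\sigma$ of $[n]$ with $E\,g(\sigma|X)\ge M(g)+\epsilon$ for all increasing $X$. On the other hand, Lemma 3.2 gives $E\,g(\sigma|X)\le M(g)+4\eta\max|g|$ for a suitable $n$. For small $\eta$ this is a contradiction. ∎

**Theorem 3.4** *For every $\beta'>\beta(\Gamma)$ there is an instance with $c(id)=-1$ and $c_{\max}\le\beta'$. Moreover,*
$$\alpha(\Gamma)=\max_{g\in L,\ Q_g\not\equiv0}\ \frac{M(-g)}{M(g)+M(-g)}.\tag{3}$$
*In particular, $\beta(\Gamma)=0$ if and only if some $g\in L$ has $Q_g\ge0$ and $Q_g\not\equiv0$.*

**Proof:** The linear functionals $g\mapsto\sum_\tau P(\tau)g(\tau)$ on $L$, for $P\in K$, form a compact convex set. This set does not contain $g\mapsto-\beta'g(id)$. By separation, some $g\in L$ has $0\le M(g)<-\beta'g(id)$. After a small perturbation and a scaling, $g$ is rational, $g(id)=-1$ and $M(g)<\beta'$. Lemma 3.3 now gives the instance.

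A single forward pile shows that this $g$ has $M(-g)\ge1$. So the supremum in (3) is at least $1/(1+\beta')$ for every $\beta'>\beta(\Gamma)$. Conversely, Lemma 3.3 and (2) give $M(g)\ge\beta(\Gamma)M(-g)$ for all rational $g\in L$, and by continuity for all $g\in L$. So the supremum equals $\alpha(\Gamma)$.

Let $L'$ be the orthogonal complement in $L$ of $\{g\in L:Q_g\equiv0\}$. It suffices to take $g$ in the unit sphere of $L'$. There the denominator in (3) is continuous and positive, so the supremum is attained. The last statement follows because $L=-L$. ∎

**Corollary 3.5** *Given $\Gamma$, the number $\alpha(\Gamma)$ can be computed to any prescribed precision.*

**Proof:** For fixed directions, $Q_g$ is a homogeneous polynomial of degree $k$ in the pile sizes. Each monomial involves at most $k$ piles. So $Q_g\equiv0$ if and only if $Q_g$ vanishes on the shuffles with $k$ piles, and we can compute $L'$ by linear algebra.

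In any shuffle, merge runs of piles of size below $\eta$ greedily into piles of size below $2\eta$. This leaves $O(1/\eta)$ piles. It changes $P_\omega$ by at most $k^2\eta$, since the outcome is affected only if two letters fall into one merged pile. A search over a grid of pile sizes therefore approximates $M$ uniformly on the unit sphere of $L'$. Since $M$ is Lipschitz, finer and finer nets of this sphere eventually certify a positive lower bound on the denominator in (3). They then approximate the maximum with a known error. ∎

## 4 Hardness of z-approximation

The plan is to place a copy of a tight instance on each of many tuples. The worst cost then stays small whatever the tuples are, while it is hard to tell whether any ordering is noticeably better than average.

A *unique game* is a bipartite graph with sides $U,V$, a probability distribution on its edges, and a permutation $\phi_e$ of $[R]$ for each edge $e$. A labeling $\ell:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\ell(v)=\phi_e(\ell(u))$. The *value* of the game is the largest probability of the satisfied edges. The Unique Games Conjecture [11] says that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. The following theorem of Bhangale and Khot, which builds on the 2-to-2 Games Theorem [12], is unconditional.

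**Fact A** [3]. *For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at most $\delta$ from games with the following property. Some labeling satisfies all the edges incident with a subset of $U$, and these edges have probability at least $\frac12-\delta$.*

For a function $F$ on $\mathbb Z_q^R$ with the uniform measure, let $F=\sum_{S\subseteq[R]}F_S$ be its Efron–Stein decomposition. Put $I_l(F)=\sum_{S\ni l,\,|S|\le d}\|F_S\|_2^2$. Then $\sqrt{I_l}$ is a seminorm bounded by $\|\cdot\|_2$, and $\sum_lI_l(F)\le d\|F\|_2^2$. Let $T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. We use the Majority Is Stablest theorem for product spaces, with the Gaussian noise stability bounded by hypercontractivity.

**Fact B** [14]. *For every $q\ge2$, $0<\rho<1$ and $\zeta>0$ there are $d$ and $\gamma>0$ such that, for all $R$, every $F:\mathbb Z_q^R\to[0,1]$ with mean $\mu$ and $\max_lI_l(F)\le\gamma$ satisfies $\langle F,T_\rho F\rangle\le\mu^{2/(1+\rho)}+\zeta$.*

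**Lemma 4.1** *Fix $N\ge2$ and $\epsilon>0$. Given an explicitly listed distribution on $N$-tuples $X$ of distinct variables, it is NP-hard to distinguish between the following cases.*

*(i) Some ordering sorts $X$ with probability at least $\frac12+\frac1{2N!}-\epsilon$.*

*(ii) For every ordering $\pi$, the pattern $\pi|X$ is within distance $\epsilon$ of uniform.*

*Under the Unique Games Conjecture, the bound in (i) may be replaced by $1-\epsilon$.*

**Proof:** We may assume that $\epsilon<1$ is rational. Choose constants in the following order.

- Let $\eta=\epsilon/(4N^2)$ and $\rho=(1-\eta)^2$.
- Take $t$ with $(2/t)^{(1-\rho)/(1+\rho)}\le\eta$.
- Take $m$ from Lemma 3.1 for $(N,t,\eta)$, and an integer $q\ge\max\{t,m/\eta\}$.
- Take $d,\gamma$ from Fact B for $(q,\rho,\eta/t)$.
- Let $\Lambda=(16/\gamma+1)^2\cdot8d/\gamma$ and $\delta=\min\{\eta,\eta\gamma/(2\Lambda)\}$.

Start from a unique game with parameter $\delta$. The variables are the pairs $(v,x)\in V\times\mathbb Z_q^R$. Draw $u$ as the endpoint in $U$ of a random edge, a uniform $z\in\mathbb Z_q^R$, and a tuple $b$ as in Lemma 3.1. Then do the following independently for each $a\in[N]$. Draw an edge $e_a=(u,v_a)$ conditioned on $u$. Obtain $y_a$ from $z+b_a\mathbf 1$ by resampling each coordinate with probability $\eta$. Put $X_a=(v_a,\,y_a\circ\phi_{e_a}^{-1})$.

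If two of the $X_a$ coincide, replace $X$ by a fixed tuple of distinct variables. The resulting distribution can be listed in polynomial time.

*A good labeling gives (i).* Given $\ell$, order the variables $(v,x)$ by the key $x(\ell(v))\in\{0,\dots,q-1\}$, breaking ties arbitrarily. Let $l_a=\phi_{e_a}^{-1}(\ell(v_a))$. Except with probability $N(\eta+m/q)\le2N\eta$, the key of every $X_a$ is the integer $z(l_a)+b_a$. If also $z(l_1)\le\dots\le z(l_N)$, then the keys increase strictly and $X$ is sorted.

Given $u$ and $z$, the numbers $z(l_a)$ are i.i.d., so they are non-decreasing with probability at least $1/N!$. They are all equal if every $e_a$ is satisfied. Thus, in the setting of Fact A, $X$ is sorted with probability at least $\frac12+\frac1{2N!}-\delta-2N\eta$. If the value is at least $1-\delta$, it is sorted with probability at least $1-N\delta-2N\eta$. Both losses are at most $\epsilon$.

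*Value at most $\delta$ gives (ii).* Fix $\pi$. In what follows $X_a$ is taken before the replacement. Given $u$, all $X_a$ have the same distribution, in which each variable has probability at most $1/q\le1/t$. So we can cut $\pi$ into $t$ intervals, called the *buckets* of $u$, each of probability at most $2/t$.

Let $F_{u,j}(y)$ be the probability that $(v,y\circ\phi_e^{-1})$ lies in bucket $j$, for a random edge $e=(u,v)$ at $u$. The means $\mu_j$ of these functions are at most $2/t$ and sum to 1. Call $u$ *regular* if $I_l(F_{u,j})\le\gamma$ for all $j$ and $l$.

We first show that $u$ is irregular with probability at most $\eta$. For $v\in V$, consider the restriction of $\pi$ to $\{v\}\times\mathbb Z_q^R$. Let the *list* of $v$ consist of the labels $l$ with $I_l(1_J)\ge\gamma/2$ for some interval $J$ of this restriction.

Cut the restriction into at most $16/\gamma+1$ blocks of length $\lceil\gamma q^R/16\rceil$, the last possibly shorter. The union $J'$ of the blocks contained in $J$ satisfies $\|1_J-1_{J'}\|_2^2\le\gamma/8$. So $I_l(1_J)\ge\gamma/2$ implies $I_l(1_{J'})\ge\gamma/8$. There are at most $(16/\gamma+1)^2$ non-empty sets $J'$, and each has at most $8d/\gamma$ such labels. Hence each list has at most $\Lambda$ members.

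Suppose that $I_l(F_{u,j})>\gamma$. Bucket $j$ meets each set $\{v\}\times\mathbb Z_q^R$ in an interval, and $I_l$ is convex. So $\phi_e(l)$ is in the list of $v$ with probability at least $\gamma/2$ over the edges $e=(u,v)$ at $u$. Give each irregular $u$ such a label $l$, and give each $v$ a random member of its list, if there is one. In expectation this satisfies edges of probability at least $\Pr[u\text{ irregular}]\cdot\gamma/(2\Lambda)$. This is at most $\delta$, so $\Pr[u\text{ irregular}]\le\eta$.

Now fix a regular $u$, and put $G_j=T_{1-\eta}F_{u,j}$. For any $b$ and $a\ne a'$, the probability that $X_a$ and $X_{a'}$ share a bucket is
$$\sum_jE_z\,G_j(z+b_a\mathbf 1)\,G_j(z+b_{a'}\mathbf 1)\le\sum_j\|G_j\|_2^2\le\sum_j\Big(\mu_j^{2/(1+\rho)}+\frac\eta t\Big)\le2\eta,$$
by Cauchy–Schwarz, Fact B and the choice of $t$. So, except with probability $N^2\eta$, the buckets are distinct. In that case no replacement occurs, and the buckets determine $\pi|X$.

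Given $z$ and $b$, the buckets of the $X_a$ are independent, with distributions $(G_j(z+b_a\mathbf 1))_j$. By Lemma 3.1, applied for each $z$, the sequence of buckets is within $\eta$ of a mixture of i.i.d. sequences. Arranging an i.i.d. sequence in order, with ties broken at random, gives a uniform pattern. Altogether $\pi|X$ is within $(N^2+2)\eta\le\epsilon$ of uniform. ∎

**Proof of Theorem 2.1(b) and (c):** Suppose that there is an $\alpha$ z-approximation. Assume first that $\alpha<\alpha(\Gamma)$ in case (b), or $\alpha<2\alpha(\Gamma)-1$ in case (c). Then we can choose $\beta'>\beta(\Gamma)$, together with $p<1$ in case (b) or $p=\frac12$ in case (c), so that
$$\Delta:=(1-\alpha)\,p\,(1+\beta')-\beta'>0.$$
Let $c$ be the instance on $[N]$ given by Theorem 3.4. Choose $\epsilon$ so small that $2\epsilon\max|c|<\Delta$ and that the bound in Lemma 4.1(i) is at least $p$.

Given a distribution on $N$-tuples, form the instance
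$$c^*(\pi)=E_X\,c(\pi|X).$$
It uses only constraints from $\Gamma$, and always has $c^*_{\max}\le\beta'$. In case (i) we have $c^*_{\min}\le-p+(1-p)\beta'$, so the algorithm returns an ordering of cost at most
$$(1-\alpha)\big(-p+(1-p)\beta'\big)+\alpha\beta'=-\Delta.$$
In case (ii) every ordering costs more than $-\Delta$, since $c$ has mean zero. So the algorithm distinguishes the two cases, and $P=NP$.

It remains to treat $\alpha<\frac12$. Take $N=k$ and a rational $g\in L$ with $g(id)=\max|g|=1$, and put $c^*(\pi)=E_X\,g(\pi|X)$. In case (i), $c^*_{\max}\ge1/k!-2\epsilon$ and $c^*_{\min}\le0$. In case (ii), $c^*_{\max}-c^*_{\min}\le4\epsilon$. Running the algorithm on $c^*$ and on $-c^*$ gives two orderings whose costs differ by at least $(1-2\alpha)(c^*_{\max}-c^*_{\min})$. For small $\epsilon$ this distinguishes the cases. ∎

## 5 Maximum acyclic subgraph and reversal

Call $f$ *odd* if reversal changes its sign, that is, $f(\sigma\circ rev)=-f(\sigma)$ for all $\sigma$. After their means are subtracted, the constraints of MAXIMUM ACYCLIC SUBGRAPH and of CYCLIC ORDERING are odd. We show that reversal is the only source of the value $\frac12$.

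**Theorem 5.1** *We have $\alpha(\Gamma)=\frac12$ if and only if every $f\in\Gamma$ is odd.*

**Proof:** If every $f$ is odd, a single backward pile satisfies (1) with $\beta=1$.

Conversely, let $P\in K$ satisfy (1) with $\beta=1$. The functions $\sigma\mapsto f(\sigma\circ\tau)$ have the same Euclidean norm as $f$, and their average under $P$ is $-f$. By strict convexity, $f(\sigma\circ\tau)=-f(\sigma)$ for all $\sigma$ and all $\tau$ in the support of $P$. Some $f$ is non-zero, so $P(id)=0$.

Shuffle $n=(k-1)^2+1$ letters. By the Erdős–Szekeres theorem, some $k$ of them come out in increasing or decreasing order. Hence $P_\omega(id)+P_\omega(rev)\ge1/\binom nk$ for every $\omega$, and the same holds throughout $K$. Thus $P(rev)>0$, and every $f$ is odd. ∎

## 6 Positional constraints

A *positional* constraint charges $\psi(j)$ when its first variable is the $j$-th among its $k$ variables. We assume that $\psi$ is not constant. Put
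$$h(y)=\sum_{j=1}^k\psi(j)\binom{k-1}{j-1}y^{j-1}(1-y)^{k-j}.$$
Subtracting the mean of $\psi$ does not change the derivatives of $h$.

We picture the piles of a shuffle as consecutive intervals of $[0,1]$, and let $y_i$ be the midpoint of pile $i$. By an *isolated pile* $(x,y,s)$ we mean a limit of shuffles with one pile of size $x$, midpoint $y$ and direction $s$, in which the sizes of all other piles tend to zero.

**Theorem 6.1** *Let $\Gamma$ consist of one positional constraint. The space $\{Q_g:g\in L\}$ is spanned by*
$$Q_d(\omega)=\sum_is_i^d\,x_i^{d+1}\,h^{(d)}(y_i),\qquad d=1,\dots,k-1.\tag{4}$$
*Moreover, $\alpha(\Gamma)<1$ if and only if each derivative $h'',h^{(4)},h^{(6)},\dots$ either vanishes identically or takes both signs on $[0,1]$.*

**Proof:** The members of $L$ are the functions $g(\tau)=\sum_a\lambda_a\psi(\text{place of }a\text{ in }\tau)$. Since $\psi$ has mean zero, we may take $\sum_a\lambda_a=0$. A basis for these coefficient vectors is given by
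$$\sum_a\lambda_az^{a-1}=(z-1)^d\Big(\frac{z+1}2\Big)^{k-1-d},\qquad d=1,\dots,k-1.$$

Let $H(p_1,\dots,p_{k-1})=E\,\psi(1+Z)$, where $Z$ counts the successes in independent trials with probabilities $p_1,\dots,p_{k-1}$. The function $H$ is symmetric and affine in each argument, and $H(y,\dots,y)=h(y)$.

Suppose that letter $a$ falls into a forward pile $[l,r]$ of size $x$ and midpoint $y$. Each smaller letter then precedes it with probability $r$, and each larger letter with probability $l$, independently. The expected charge is $H$ with $a-1$ arguments equal to $r$ and the others equal to $l$.

Summing against the $d$-th basis vector takes the difference between $r$ and $l$ in $d$ arguments, and their average in the others. The result is $\frac{(k-1-d)!}{(k-1)!}x^dh^{(d)}(y)$. A backward pile exchanges $r$ and $l$, which gives a factor $(-1)^d$. Multiplying by the probability $x$ of the pile and summing over the piles proves (4).

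Let $Q=\sum_d\kappa_dQ_d$, and let $d$ be the least index with $\kappa_dh^{(d)}\not\equiv0$. On an isolated pile,
$$Q=\kappa_ds^dx^{d+1}h^{(d)}(y)+O(x^{d+2}).$$
So the $Q_d$ with $h^{(d)}\not\equiv0$ are linearly independent. If $Q\ge0$, letting $x\to0$ shows that $d$ is even and that $h^{(d)}$ does not take both signs. Conversely, if $d$ is even and $h^{(d)}$ is non-zero and of one sign, then $Q_d$ or $-Q_d$ is non-negative and non-zero. Now apply Theorem 3.4. ∎

**Corollary 6.2** *For $k\ge3$, the constraint "$v_1$ is the $j$-th among $v_1,\dots,v_k$" has $\alpha(\Gamma)<1$ if and only if $k$ is even and $1<j<k$.*

**Proof:** Up to a constant factor and an additive constant, $h=y^{j-1}(1-y)^{k-j}$. If $j\in\{1,k\}$, then $h''$ is non-zero and of one sign.

Otherwise $h$ has all its roots in $[0,1]$, and both endpoints are roots. By Rolle's theorem and induction, $h^{(d)}$ has a simple root in $(0,1)$ for $1\le d\le k-2$. The derivative $h^{(k-1)}$ is a non-zero constant, and its order is even exactly when $k$ is odd. ∎

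**Corollary 6.3** *The values $\alpha(\Gamma)$ of positional constraints on four variables are dense in $[\frac12,1]$. For $\psi=(-8,4,-2,1)$ we have $\alpha(\Gamma)=\frac{16}{17}$.*

**Proof:** Take $\psi(j)=(1-\theta)^{j-1}(-\theta)^{4-j}$, so that $h=(y-\theta)^3$. The functions $Q_1,Q_2,Q_3$ are linearly independent and depend continuously on $\theta$, uniformly in $\omega$. So the right side of (3) is continuous in $\theta$. It equals 1 at $\theta=0$ by Theorem 6.1, and $\frac12$ at $\theta=\frac12$ by Theorem 5.1. Rational $\theta$ therefore give a dense set of values.

The stated $\psi$ is a multiple of the one with $\theta=\frac23$. On the isolated backward pile $[\frac12,1]$, each $Q_d$ is $-\frac1{16}$ times its value on a single forward pile. Hence $\beta(\Gamma)\ge\frac1{16}$.

For the upper bound consider $Q_2/6=\sum_ix_i^3(y_i-\frac23)$, which equals $-\frac16$ on a single forward pile. A pile $[\frac23+u,\frac23+v]$ contributes
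$$\tfrac12(v-u)^3(u+v)\le\tfrac{27}{32}\big(v_+^4-u_+^4\big),$$
where $v_+=\max\{v,0\}$. Indeed, for $v\le0$ the left side is non-positive. For $u\le0<v$ it is largest at $u=-v/2$, where equality holds. For $u\ge0$ it is at most $\frac12(v^4-u^4)$.

The right sides telescope, so $Q_2/6\le\frac{27}{32}\cdot3^{-4}=\frac1{96}$. By (1), $\beta(\Gamma)/6\le\frac1{96}$. ∎

Thus the bad solution for this constraint is obtained by moving a random half of an optimal ordering to the end, reversing it, and scrambling the other half.

## 7 Betweenness and other constraints on few variables

**Theorem 7.1** *Let $k=3$. If every $f\in\Gamma$ is odd, there is a $\frac12$ z-approximation, and no smaller constant is possible unless $P=NP$. Otherwise there is no bounded z-approximation unless $P=NP$.*

**Proof:** The first statement follows from Theorems 2.1 and 5.1. If some $f$ is not odd, then some rational $g\in L$ has $g(123)+g(321)\ne0$. Add to $g$ the function obtained from it by exchanging the letters 1 and 3. The sum is in $L$ and depends only on the place of the letter 2.

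This sum is a positional constraint whose charges $\psi$ sum to zero and have $\psi(2)\ne0$. Hence $h''=-6\psi(2)$ is a non-zero constant. By Theorem 6.1 this constraint has $\beta=0$. Enlarging $L$ cannot increase $\beta$, so $\beta(\Gamma)=0$. ∎

In particular, BETWEENNESS and NON-BETWEENNESS have no bounded z-approximation unless $P=NP$. The same holds for $k$-LINEAR ORDERING with $k\ge3$, where $L$ contains every function of mean zero.

For four variables the dichotomy reduces to a linear feasibility test. Put $p_2=\sum_is_ix_i^2$ and $p_4=\sum_is_ix_i^4$.

**Theorem 7.2** *Let $k=4$. Every $Q_g$ with $g\in L$ has a unique expression*
$$Q_g=\sum_is_ix_i^2A(y_i)+\sum_ix_i^3B(y_i)+Cp_2^2+Dp_4,\tag{5}$$
*where $A$ and $B$ are polynomials of degree at most 2 and 1, and $C,D$ are constants. We have $\alpha(\Gamma)=1$ if and only if $\{Q_g:g\in L\}$ contains either $p_2^2$, or a function $\sum_ix_i^3B(y_i)$ with $B\not\equiv0$ and $B(0),B(1)\ge0$.*

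**Proof:** A shuffle produces the word $\tau$ exactly when two conditions hold. The pile numbers must be non-decreasing along $\tau$, and adjacent letters in the same pile must agree with its direction. So $P_\omega(\tau)$ depends only on the set of descents of $\tau$. There are eight such sets. Hence the functions $Q_g$, for all $g$ of mean zero, span a space of dimension at most seven.

By (4), this space contains the terms with $A$, $B$ and $D$. It also contains $p_2^2$: take for $g$ the product of the $\pm1$ comparisons of the letters 1, 2 and of the letters 3, 4.

Suppose that an expression of the form (5) is non-negative. Small isolated piles in both directions show that $A\equiv0$, and then that $B\ge0$ on $[0,1]$. If $B\equiv0$, consider one forward pile of size $\frac13$ and four backward piles of size $\frac16$. This shuffle has $p_2=0$ and $p_4\ne0$, and changing all directions changes the sign of $p_4$. So $D=0$ in this case.

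Applying these observations to an expression that vanishes identically, and to its negative, shows that the seven terms are linearly independent. This proves that (5) exists and is unique.

The stated condition is sufficient by Theorem 3.4. For necessity, let $g\in L$ have $Q_g\ge0$ and $Q_g\not\equiv0$. If $B\equiv0$, then $Q_g$ is a positive multiple of $p_2^2$.

Otherwise, let $\omega_0$ consist of a forward and a backward pile, each of size $\frac12$. The function $g'(\tau)=\sum_\sigma P_{\omega_0}(\sigma)g(\sigma\circ\tau)$ belongs to $L$. Shuffling by $\omega_0$ and then by $\omega$ amounts to splitting each pile of $\omega$ into a forward half followed by a backward half. This makes $p_2$ and $p_4$ vanish. Since $B$ is affine, $Q_{g'}=\frac14\sum_ix_i^3B(y_i)$, as required. ∎

## 8 Concluding remarks

For ordering problems, the method of building a bad solution from a good one loses nothing, and shuffles are the only constructions it needs. The resulting factor is optimal assuming $P\ne NP$ when it equals $\frac12$ or 1. For the values in between, our proof of optimality needs the Unique Games Conjecture. Without it we obtain only the lower bound $\max\{\frac12,2\alpha(\Gamma)-1\}$.

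Corollary 3.5 allows us to confirm that $\alpha(\Gamma)<1$ whenever this is true. We do not know whether $\alpha(\Gamma)=1$ is decidable for general constraints on five or more variables.

Finally, our lower bounds use the freedom to place constraints on arbitrary tuples. They do not apply to problems such as MINIMUM LINEAR ARRANGEMENT, whose instances are sums of betweenness constraints with a special structure.
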